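# Teams of Iterative Learners and the Role of Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n$ learners $[m,n]$-learns a class if at least $m$ members succeed on every input. For learners of functions with unrestricted memory, Pitt and Smith showed that only $\lfloor n/m\rfloor$ matters. We solve the inclusion problem for teams of iterative learners from text, with and without confidence, and for arbitrary monotone voting rules.

Without confidence, one type of team can replace another if and only if it arises by cloning and discarding members. The separating classes consist of graphs of total computable functions, presented in arbitrary order, and they defeat non-computable learners as well. Moreover, every success probability gives a different criterion of probabilistic iterative learning.

For computable confident iterative learners, inclusion is decided by a finite game, and a strict majority can be replaced by one learner. If a rule has at most $k$ disjoint winning coalitions, then $k(k+1)/2$ learners suffice for one to succeed. This number is optimal over all such rules. Lastly, an $[m,n]$-team with $m<n$ can always be replaced by one iterative learner exactly when at least $2(n-m)+1$ members are required to be confident.

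**Keywords:** Inductive inference; Confident iterative learning; Team learning; Probabilistic learning; On-line chain partition.

## 1 Introduction

In learning from text, a learner is fed the elements of a language, i.e. of a non-empty c.e. set, and has to converge to a code of it. An iterative learner remembers nothing but its last hypothesis, see [12] or [6]. Doskoč [2] combined this restriction with confidence, i.e. convergence on every input, in the hope of understanding iterative learning better. We will identify a basic ability which confidence adds, namely that of combining learners.

With unrestricted memory, one can run several learners side by side and evaluate their hypotheses. For total functions, a team in which $m$ out of $n$ members succeed is thus as strong as one in which one out of $\lfloor n/m\rfloor$ succeeds [9]. The power of probabilistic learners changes only at the probabilities $1/2,1/3,\dots$ [8]. For languages the situation is more involved, but a success ratio above $2/3$ still allows the team to be replaced by one learner [4]. Finer probability hierarchies are known under monotonicity constraints [7].

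An iterative learner which runs a team has to store the hypotheses of the members, so one diverging member makes it diverge. If it stops following that member, it may lose data which it needs later. To our knowledge, the resulting inclusion problem has not been solved before, either for iterative or for confident iterative learners.

In **Section 2**, we will show that this obstacle rules out all non-trivial simulations. The main result is the Cloning Theorem 14, with Theorem 16 as its probabilistic counterpart. In **Section 3**, we turn to confident teams, obtaining the characterization in Theorem 21 and the optimal bound in Theorem 25. Finite games were used for inclusion problems in [5]. Ours is a version of the game Cats versus Ants, see [11], and the bound rests on a theorem of Felsner [3]. In **Section 4**, we determine how many members have to be confident, and we apply the results to unions of classes.

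For standard notation we refer to [10]. In addition, we will use the following.

**Notation 1.** Let $[n]=\{1,\dots,n\}$, and let $W_{e,t}$ be the finite part of $W_e$ enumerated in $t$ steps. An *input* of $L$ is an infinite sequence whose set of elements, its *content*, is $L$. Functions are identified with their graphs, so an input of a function lists the graph in arbitrary order. A *table* is a function with finite domain.

**Remark 2.** By padding, a hypothesis can store finite information without changing the set it describes. The hypotheses converge only if the stored information does.

**Definition 3 (IT, CFD, CI).** An *iterative learner* consists of an initial hypothesis $p_0$ and a partial computable function $M$. On $d_0,d_1,\dots$ it outputs $p_{t+1}=M(p_t,d_t)$. A learner *succeeds* on an input of $L$ if its hypotheses converge to some $p$ with $W_p=L$. It is *confident* if they converge on every infinite sequence.

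A class is in IT, CFD or CI if some iterative, confident or confident iterative learner, respectively, succeeds on all inputs of all its languages. For CFD, the learner has access to all data seen so far.

**Definition 4 (Teams).** A *rule* on $[n]$ is a non-empty family $\mathcal S$ of non-empty subsets of $[n]$ which is closed under supersets. Its elements are the *winning coalitions*. A team $M_1,\dots,M_n$ *$\mathcal S$-learns* a class if, on every input of every language of the class,
$$\{i: M_i\text{ succeeds}\}\in\mathcal S .$$
We write $\mathcal S\mathrm{IT}$ and $\mathcal S\mathrm{CI}$ for the criteria given by teams of iterative and of confident iterative learners. For $1\le m\le n$, the rule $[m,n]$ consists of all sets with at least $m$ elements.

**Notation 5.** Throughout, $\mathcal T$ is a rule on $[s]$ and, unless stated otherwise, $\mathcal S$ is a rule on $[n]$. Let $\tau(\mathcal S)$ be the least size of a set meeting all winning coalitions. Let $\nu(\mathcal S)$ be the largest number of pairwise disjoint winning coalitions. Put $\operatorname{val}(\mathcal S)=\max_\lambda\min_{S\in\mathcal S}\lambda(S)$, where $\lambda$ ranges over the probability distributions on $[n]$.

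**Definition 6 ($\mathrm{IT}\langle p\rangle$).** A *probabilistic iterative learner* may toss fresh coins in each update. A class is in $\mathrm{IT}\langle p\rangle$ if such a learner succeeds with probability at least $p$ on every input of every language of the class.

**Remark 7.** The negative results of Section 2 hold for *machines*. A machine has countably many states, each denoting some set, an initial state, and arbitrary transition probabilities depending on the state and the datum. It succeeds if it converges to a state denoting the language presented. All the iterative learners above are machines, even with oracles or other hypothesis spaces. Here, an undefined update leads to an absorbing state denoting $\emptyset$.

## 2 Iterative Teams

We start with an example. It iterates the familiar argument that a converged learner forgets data, which also appears in [2, Example 10].

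**Example 8.** Let $m<n$ and $0\le c\le\min(n,2(n-m))$. We will give a class outside IT which is $[m,n]$-learnt by iterative learners, $c$ of which are confident.

The data are pairs $(g,x)$ with $g\in[n]$, forming *column* $g$, and *markers* $\langle a_1,\dots,a_h\rangle$ with $0\le h\le n$. For $a=(a_1,\dots,a_h)$ and $b\in\{0,1\}$ let
$$P^b(a)=\{\langle a_1,\dots,a_g\rangle:0\le g\le h\}\cup\{(g,x):1\le g\le h,\ x<a_g+b\}.$$
For $h<n$, the class contains the union of $P^0(a)$ and column $h+1$. For $h=n$, it contains $P^0(a)$ and $P^1(a)$.

Every member stores the first marker of greatest length seen so far. This determines the language, except for $b$ if $h=n$. The $c$ confident members use a fixed guess for $b$, split as evenly as possible. Every other member $i$ also stores column $i$ and reads $b$ from it. On an infinite language at most one member fails, and on a finite one at most $\lceil c/2\rceil\le n-m$ do.

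Assume that one iterative learner learns the class. Feed it $\langle\rangle$ and then $(1,0),(1,1),\dots$. As it converges, some $(1,a_1)$ leaves its hypothesis unchanged. Stop just before that datum, feed $\langle a_1\rangle$, and proceed in the same way with columns $2,\dots,n$. Repeating the last marker forever gives an input of $P^0(a)$. Inserting each $(g,a_g)$ where we stopped gives an input of $P^1(a)$ with the same limit hypothesis. A contradiction.

So majority voting fails. Our aim is to show that only the following simulations remain.

**Definition 9.** We write $\mathcal S\preceq\mathcal T$ if there is a map $\pi:[s]\to[n]$ such that $\pi^{-1}(S)\in\mathcal T$ for all $S\in\mathcal S$.

In this case the team $M_{\pi(1)},\dots,M_{\pi(s)}$, obtained by cloning and discarding members, $\mathcal T$-learns whatever $M_1,\dots,M_n$ $\mathcal S$-learns.

Against a team, Example 8 is not enough, as some simulators may store the data while others converge. We need classes in which bits can be hidden again and again, without any original member losing them.

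**Definition 10.** Fix $n$. A *colour* is a pair $(S,v)$ with $\emptyset\ne S\subseteq[n]$ and $v\in\mathbb N$, and $S$ is its *type*. Member $i$ *sees* a datum $(x,y)$ unless $y$ is a colour whose type contains $i$. A *tag* is a tuple
$$t=\big(\ell,\gamma,z,B,(D_1^0,D_1^1),\dots,(D_k^0,D_k^1)\big)$$
with a *level* $\ell\in\mathbb N$, a colour $\gamma$, a position $z\in\mathbb N$ and $k\geq 0$, such that

1. $B$ is a table whose values are colours or tags of level greater than $\ell$,
2. $D_a^0$ and $D_a^1$ are colour-valued tables with the same domain which differ at every position,
3. $\{z\}$, $\operatorname{dom}B$, $\operatorname{dom}D_1^0,\dots,\operatorname{dom}D_k^0$ are pairwise disjoint,
4. every member $i\in[n]$ sees some datum of every $D_a^b$.

We code colours by even and tags by odd numbers, each tag exceeding the codes occurring in it. Then being a tag is decidable.

For $w\in\{0,1\}^k$, let $f_{t,w}$ be the total function which extends $\{(z,t)\}\cup B\cup\bigcup_aD_a^{w_a}$ and takes the *default colour* $\gamma$ elsewhere. Let $\mathcal F_S$ consist of all $f_{t,w}$ whose default colour has type $S$. For a family $\mathcal S$ of types, put $\mathcal F_{\mathcal S}=\bigcup_{S\in\mathcal S}\mathcal F_S$. This is an indexed class.

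**Lemma 11.** *For every $i\in[n]$ we have $\bigcup_{S\ni i}\mathcal F_S\in\mathrm{IT}$. Furthermore, the union of all $\mathcal F_S$ is in* CFD.

*Proof.* Decode a finite set $E$ of data as follows. If no value in $E$ is a tag, return a fixed code. Otherwise, let $t$ be the least among the tags of least level occurring as values. Put $w_a=1$ iff $E$ meets $D_a^1$, and return a code of $f_{t,w}$ computed from $t$ and $w$.

Along any growing sequence of sets $E$, first $t$ and then $w$ stabilizes. So decoding all data seen is a confident learner, and it is correct on every $f_{t,w}$ by conditions 1–4.

Member $i$ stores and decodes only the data it sees. If the type of the default colour contains $i$, these are finitely many. They include the datum $(z,t)$ and, by condition 4, determine $w$. □

The next lemma is the core of the argument. It assigns to every simulator one member of the original team.

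**Lemma 12.** *Let $\mathcal S$ be any non-empty family of types, $V\ge2$ and $K=\{(S,v):S\in\mathcal S,\ v<V\}$. Let $M_1,\dots,M_s$ be machines and $\varepsilon>0$. Then there is a probability space carrying, for every $\gamma\in K$, a random input $I_\gamma$ of a function in $\mathcal F_{\mathcal S}$ with default colour $\gamma$, and a run of every $M_j$ on $I_\gamma$, such that the following hold.*

1. *$I_\gamma$ takes finitely many values. Given its value, the run of $M_j$ has the distribution prescribed by $M_j$.*
2. *With probability at least $1-\varepsilon$, there is a map $\pi:[s]\to[n]$ such that $\pi(j)\in S$ whenever $M_j$ succeeds on $I_\gamma$ for two different colours $\gamma$ of type $S$.*

*Proof.* Let $K=\{\gamma_1,\dots,\gamma_N\}$, $\delta=\varepsilon/(s2^N)$ and $R=\lfloor4s/\delta\rfloor+1$. A *conflict* is a set
$$H=\{\gamma_S^0,\gamma_S^1:S\in\mathcal G\}\subseteq K,$$
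where $\mathcal G\subseteq\mathcal S$ is non-empty, $\bigcap\mathcal G=\emptyset$, and $\gamma_S^0\ne\gamma_S^1$ have type $S$. If no value $\pi(j)$ as required exists, then $M_j$ succeeds on all colours of some conflict. By the union bound, it suffices to achieve
$$\Pr[M_j\text{ succeeds on }I_\gamma\text{ for all }\gamma\in H]\le\delta\quad\text{for all }j\text{ and all conflicts }H.\tag{1}$$

We proceed in rounds $k=0,\dots,R-1$. At the start of round $k$, we have a table $B$, pairs $(D_a^0,D_a^1)$ for $1\le a\le k$ as in Definition 10, and, for each $w\in\{0,1\}^k$, a finite sequence $\sigma_w$ with content $B\cup\bigcup_aD_a^{w_a}$. In round $0$, all of these are empty. Notice that the positions used in $\sigma_w$ do not depend on $w$.

Let $w$ be uniformly distributed. The *potential* of $M_j$ is the best probability of guessing $w$ from its state,
$$\Phi_j=\max_g\ \Pr[g(\text{state of }M_j\text{ after }\sigma_w)=w].$$
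In round $0$ every potential is $1$.

*Step 1: Testing the machines.* For $u=1,\dots,N$ we define an infinite sequence $\alpha_u$ and a non-empty finite prefix $\beta_u$ of it, neither depending on $w$.

Let $B_u$ be $B$ together with the content of $\beta_1\cdots\beta_{u-1}$. Let $z_u$ be a position not used in $\sigma_w\beta_1\cdots\beta_{u-1}$, and put
$$t_u=\big((R-k)N-u+1,\ \gamma_u,\ z_u,\ B_u,\ (D_a^0,D_a^1)_{1\le a\le k}\big).$$
The levels decrease throughout the construction, so $t_u$ is a tag. Let $\alpha_u$ consist of $(z_u,t_u)$, followed by $(x,\gamma_u)$ for all other unused positions $x$ in increasing order. Then
$$I_{\gamma_u}=\sigma_w\beta_1\cdots\beta_{u-1}\alpha_u$$
is an input of $f_{t_u,w}$.

To define the runs, write each transition as a function of the state, the datum and a uniform random number in $[0,1]$. Attach independent random numbers to the entries of $\sigma_w$ and of all $\alpha_u$. The prefix $\beta_u$ inherits its numbers from $\alpha_u$.

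Let $A_{j,u}$ be the event that $M_j$ succeeds on $I_{\gamma_u}$. Let $A'_{j,u}$ be the event that it succeeds and does not change its state after the prefix $\beta_u$ of $\alpha_u$. By continuity of measure, we can choose $\beta_u$ so long that
$$\Pr[A_{j,u}\setminus A'_{j,u}]\le\frac{\delta}{2N}\quad\text{for all }j.$$

If (1) holds, we are done. Otherwise, fix $j^*$ and a conflict $H$, with family $\mathcal G$, violating it. Then
$$E=\bigcap_{\gamma_u\in H}A'_{j^*,u}\quad\text{satisfies}\quad\Pr[E]\ge\delta/2.$$

*Step 2: Hiding a bit.* Choose distinct positions $x_S$, for $S\in\mathcal G$, not used in $\sigma_w\beta_1\cdots\beta_N$. For $b\in\{0,1\}$ let
$$D_{k+1}^b=\{(x_S,\gamma_S^b):S\in\mathcal G\}.$$
As $\bigcap\mathcal G=\emptyset$, every member sees a datum of each of these tables.

Obtain $\sigma_{wb}$ from $\sigma_w\beta_1\cdots\beta_N$ by inserting each datum of $D_{k+1}^b$ directly after $\beta_u$, where $\gamma_u$ is its colour. Add the content of $\beta_1\cdots\beta_N$ to $B$. This provides the objects for round $k+1$.

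A datum inserted after $\beta_u$ also occurs in $\alpha_u$ beyond $\beta_u$. We give it the random number it has there. No number is used twice along $\sigma_{wb}$, so the runs on $\sigma_{wb}$ have the prescribed distribution.

On $E$, induction over the inserted data shows that none of them changes the state of $M_{j^*}$. Thus, on $E$, this machine has the same state after $\sigma_{w0}$ and after $\sigma_{w1}$.

*Step 3: Comparing the potentials.* Fix $j$. Let $q$ be the state of $M_j$ after $\sigma_w$, and let $\mu(q)=\max_{w'}\Pr[w=w'\mid q]$. Then $\Phi_j=\mathbb E[\mu(q)]$.

Let $\xi$ be the collection of random numbers attached to the $\alpha_u$. It is independent of $(w,q)$. The state after $\sigma_{wb}$ has the form $G_b(q,\xi)$. Let $F$ be the event $G_0(q,\xi)=G_1(q,\xi)$.

Let $b$ be an independent uniform bit, and condition on $(q,\xi)$. A guess made from $G_b(q,\xi)$ equals $wb$ with probability at most $\mu(q)$. On $F$ the guess does not depend on $b$, so the probability is at most $\mu(q)/2$. Hence the new potential satisfies
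$$\Phi_j'\le\Phi_j-\tfrac12\,\mathbb E[\mu(q)\mathbf 1_F].\tag{2}$$
In particular, no potential increases.

Now let $j=j^*$ and fix $\gamma_u\in H$. The state after $\sigma_w\beta_1\cdots\beta_u$ is determined by $(q,\xi)$, and it denotes $f_{t_u,w'}$ for at most one $w'$. Call this string $h(q,\xi)$, with an arbitrary fixed value if there is none. On $E$, both $F$ and $h(q,\xi)=w$ hold. Conditioning on $(q,\xi)$ again, we get
$$\delta/2\le\Pr[F\text{ and }h(q,\xi)=w]\le\mathbb E[\mu(q)\mathbf 1_F].$$
By (2), the potential of $M_{j^*}$ drops by at least $\delta/4$.

If (1) failed in all $R$ rounds, the sum of the potentials would drop by $R\delta/4>s$. As it starts at $s$ and is non-negative, this is impossible. □

**Lemma 13.** *Let $\mathcal S$ be any non-empty family of types. If deterministic machines $M_1,\dots,M_s$ $\mathcal T$-learn $\mathcal F_{\mathcal S}$, then there is a map $\pi:[s]\to[n]$ with $\pi^{-1}(S)\in\mathcal T$ for all $S\in\mathcal S$.*

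*Proof.* Apply Lemma 12 with $V=s+1$ and $\varepsilon=1/2$, and fix an outcome for which $\pi$ exists. Let $S\in\mathcal S$. Every $M_j$ with $\pi(j)\notin S$ succeeds on at most one of the $s+1$ colours of type $S$. So there is a colour $\gamma$ on which none of these machines succeeds. The machines which succeed on $I_\gamma$ form a winning coalition contained in $\pi^{-1}(S)$. □

**Theorem 14 (Cloning Theorem).** *We have $\mathcal S\mathrm{IT}\subseteq\mathcal T\mathrm{IT}$ iff $\mathcal S\preceq\mathcal T$. If $\mathcal S\not\preceq\mathcal T$, then there is an indexed class of graphs of total functions in $\mathcal S\mathrm{IT}\cap\mathrm{CFD}$ which no team of deterministic machines $\mathcal T$-learns.*

*Proof.* If $\mathcal S\preceq\mathcal T$, clone the members. Otherwise, take $\mathcal F_{\mathcal S}$ and apply Lemmas 11 and 13. □

**Corollary 15.** *We have $\mathcal S\mathrm{IT}\subseteq[1,s]\mathrm{IT}$ iff $s\ge\tau(\mathcal S)$. If $s=an+b$ with $0\le b<n$, then*
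$$[m,n]\mathrm{IT}\subseteq[r,s]\mathrm{IT}\iff r\le am+\max(0,\,b-n+m).$$
*The criteria $[m,n]\mathrm{IT}$ with $m<n$ are pairwise different.*

For the calculation, see Appendix. For instance, a $[99000,100000]$-team needs $1001$ iterative learners to guarantee a single success.

Lemma 12 also shows that a probabilistic learner cannot do better than to pick one member at random.

**Theorem 16.** *We have $\mathcal S\mathrm{IT}\subseteq\mathrm{IT}\langle p\rangle$ iff $p\le\operatorname{val}(\mathcal S)$. In particular, $[m,n]\mathrm{IT}\subseteq\mathrm{IT}\langle p\rangle$ iff $p\le m/n$.*

*Proof.*

$\Leftarrow$: By linear programming, some optimal distribution $\lambda$ is rational. In its first update, the learner draws a member according to $\lambda$. It stores this choice and follows that member.

$\Rightarrow$: Let a machine learn $\mathcal F_{\mathcal S}$ with probability at least $p$, and apply Lemma 12 with $s=1$. Let $i$ be the least admissible value of $\pi(1)$, or $1$ if there is none. Let $\lambda$ be the distribution of $i$.

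For $S\in\mathcal S$, the expected number of successes on the $V$ colours of type $S$ is at least $pV$. If $\pi$ exists and $i\notin S$, there is at most one success. Hence $pV\le V(\lambda(S)+\varepsilon)+1$ for all $S\in\mathcal S$. So $p\le\operatorname{val}(\mathcal S)+\varepsilon+1/V$, where $\varepsilon$ and $V$ are arbitrary.

Lastly, $\operatorname{val}([m,n])=m/n$, since the $m$ lightest members have weight at most $m/n$, with equality for the uniform distribution. □

**Corollary 17.** *If $0<p<p'\le1$, then $\mathrm{IT}\langle p'\rangle\subsetneq\mathrm{IT}\langle p\rangle$. Furthermore, $\mathrm{IT}\langle p\rangle\not\subseteq[1,s]\mathrm{IT}$ for every $s$.*

*Proof.* For the first claim, use Theorem 16 with $p\le m/n<p'$. For the second, take $n$ with $(n-s)/n\ge p$, and notice that $\tau([n-s,n])=s+1$. □

## 3 Confident Iterative Teams

A simulator can follow all members of a confident team at once. What remains is to turn their limit hypotheses into its own. We will capture this task by a game, in which $U_j$ is the set of members known to have enumerated everything that simulator $j$ has enumerated.

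**Definition 18.** A position of the game $G(\mathcal S,\mathcal T)$ is a tuple $(U_1,\dots,U_s)$ of subsets of $[n]$, initially all equal to $[n]$. In each round, the *adversary* plays some $S\in\mathcal S$. The *simulator* has to answer with some $T\in\mathcal T$ such that $U_j\cap S\ne\emptyset$ for all $j\in T$. Then
$$U_j:=\begin{cases}S,&j\in T,\\ U_j\cup S,&j\notin T\text{ and }U_j\cap S\ne\emptyset,\\ U_j,&\text{else.}\end{cases}$$
The simulator wins if it can answer forever.

This is a safety game with finitely many positions. So the winner can be computed, and it has a winning strategy given by a finite table. The delayed enumerations in the next proof are similar to the slow ants of [11].

**Lemma 19.** *If the simulator wins $G(\mathcal S,\mathcal T)$, there are computable functions $y_1,\dots,y_s$ such that, for all $e=(e_1,\dots,e_n)$ and all $L$,*
$$\{i:W_{e_i}=L\}\in\mathcal S\ \Rightarrow\ \{j:W_{y_j(e)}=L\}\in\mathcal T.$$

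*Proof.* We maintain finite sets $X_i\subseteq W_{e_i}$ and $Y_j$, initially empty, counters $k_S$, initially $0$, and a position of the game. The stages visit the winning coalitions cyclically. At a stage $t$ visiting $S$, do the following.

1. Let $I=\bigcap_{i\in S}W_{e_i,t}$, and check whether $X_i\cup W_{e_i,k_S}\subseteq I$ for all $i\in S$. If not, end the stage.
2. If so, $S$ *acts*. Play $S$ and let $T$ be the answer of the winning strategy.
3. Set $X_i=I$ for $i\in S$ and $Y_j=I$ for $j\in T$, and increase $k_S$.

The $X_i$ only grow. We claim that $Y_j\subseteq X_i$ whenever $i\in U_j$. If this holds before $S$ acts, then $Y_j\subseteq I$ for all $j$ with $U_j\cap S\ne\emptyset$. So the claim holds afterwards, and the $Y_j$ only grow, too. Let $y_j(e)$ be a code of the union of all values of $Y_j$.

Let $S=\{i:W_{e_i}=L\}\in\mathcal S$. Some $S'$ meeting $S$ acts infinitely often. Otherwise, $k_S$ and the finite sets $X_i\subseteq L$, for $i\in S$, would eventually be constant, and $S$ would act again.

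As $k_{S'}$ is unbounded, step 1 implies that all $W_{e_i}$ with $i\in S'$ are equal, and thus equal to $L$. Some $T\in\mathcal T$ is the answer to $S'$ infinitely often. For $j\in T$, we have $Y_j=\bigcap_{i\in S'}W_{e_i,t}$ at infinitely many stages $t$. Hence $W_{y_j(e)}=L$. □

For the converse, we will use confidence to deprive the simulators of the data. For $e\in\mathbb N^n$ and $A\subseteq\mathbb N$ let
$$L(e,A)=\{2\langle e\rangle+1\}\cup\{2x:x\in A\},$$
where $\langle\cdot\rangle$ is a computable bijection from $\mathbb N^n$ to $\mathbb N$. Let $\mathcal D_{\mathcal S}$ consist of all $L(e,A)$ with $A$ finite and $\{i:W_{e_i}=A\}\in\mathcal S$.

**Lemma 20.** *We have $\mathcal D_{\mathcal S}\in\mathcal S\mathrm{CI}$. If $\mathcal D_{\mathcal S}\in\mathcal T\mathrm{CI}$, then there are $b$ and total computable functions $h_1,\dots,h_s$ such that, whenever $L(e,A)\in\mathcal D_{\mathcal S}$ and $\{0,\dots,b-1\}\subseteq A$,*
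$$\{j:W_{h_j(e)}=L(e,A)\}\in\mathcal T.\tag{3}$$
*If the learners use an oracle, the same holds with the $h_j$ computable in it.*

*Proof.* Member $i$ waits for the first odd number $2\langle e\rangle+1$, outputs a code of $L(e,W_{e_i})$ and keeps it. This shows the first claim.

Let a confident iterative team $\mathcal T$-learn the class. All members converge on $0,2,4,\dots$. So there is $b$ such that no datum $2x$ with $x\ge b$ changes the hypotheses reached after $0,2,\dots,2(b-1)$.

Let $h_j(e)$ be the limit of member $j$ when this prefix is followed by $2\langle e\rangle+1$ forever. It exists by confidence. As in [2, Lemma 11], it is computable, since a hypothesis left unchanged by this datum is final. Inserting the remaining even elements of $L(e,A)$ before the first odd number gives an input of $L(e,A)$ with the same limits. This proves (3). □

**Theorem 21.** *We have $\mathcal S\mathrm{CI}\subseteq\mathcal T\mathrm{CI}$ iff the simulator wins $G(\mathcal S,\mathcal T)$. In particular, the inclusion is decidable. If it fails, then it fails on a class of finite sets.*

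*Proof.*

$\Leftarrow$: Every new member $j$ runs all old members, stores the tuple $e$ of their current hypotheses, and conjectures $W_{y_j(e)}$. The tuple converges on every sequence, so the new members are confident and iterative. They $\mathcal T$-learn the class by Lemma 19.

$\Rightarrow$: Assume that the adversary wins and $\mathcal D_{\mathcal S}\in\mathcal T\mathrm{CI}$. Take $b$ and the $h_j$ from Lemma 20. By the $n$-fold recursion theorem, we may enumerate sets $A_i=W_{e_i}$ while knowing $e$. Start with $A_i=\{0,\dots,b-1\}$. In round $\rho=0,1,\dots$ do the following.

1. Let $S$ be the move of the adversary's winning strategy. Put $A=\{b+\rho\}\cup\bigcup_{i\in S}A_i$, and set $A_i=A$ for all $i\in S$.
2. Search for $T\in\mathcal T$ and a stage $t$, larger than those found before, such that $W_{h_j(e),t}=L(e,A)$ for all $j\in T$.
3. If $T$ is a legal answer, play it. Otherwise, stop.

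The search ends, as otherwise $W_{e_i}=A$ for all $i\in S$, and (3) provides $T$ and $t$.

We claim that $T$ is legal. Let $j\in T$. If $j$ has not occurred in an earlier answer, then $U_j=[n]$. Otherwise, let $\rho'$ be the last round in which it occurred. By the update rules, at the start of the current round
$$U_j=\{i:b+\rho'\in A_i\}.$$
As $2(b+\rho')\in W_{h_j(e),t}$, we have $b+\rho'\in A$. Hence $U_j$ meets $S$.

So the simulator answers forever, a contradiction. □

**Corollary 22.** *We have $\mathcal S\mathrm{CI}=\mathrm{CI}$ iff any two winning coalitions meet. In particular, $[m,n]\mathrm{CI}=\mathrm{CI}$ iff $2m>n$.*

*Proof.* For $s=1$, after the first round the set $U_1$ is always the previous move of the adversary. □

**Example 23.** We have $[2,4]\mathrm{CI}=[1,2]\mathrm{CI}$ and $[2,5]\mathrm{CI}\not\subseteq[1,2]\mathrm{CI}$, see Appendix. In contrast, $[2,4]\mathrm{IT}\not\subseteq[1,2]\mathrm{IT}$.

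Next, we ask how many confident learners guarantee one success. Consider a *presenter* who builds a partial order point by point, each point being maximal when it is added. A *partitioner* has to assign each point at once and irrevocably to a chain.

**Theorem 24 (Felsner [3]).** *Suppose that all antichains must have at most $k$ points. Then the partitioner has a strategy using at most $k(k+1)/2$ chains. If fewer chains are available, the presenter has a strategy which produces, after finitely many steps, a point that cannot be assigned.*

**Theorem 25.** *For $k\ge1$, the least $s$ such that $\mathcal S\mathrm{CI}\subseteq[1,s]\mathrm{CI}$ for all rules $\mathcal S$ with $\nu(\mathcal S)\le k$ is $k(k+1)/2$.*

*Proof.* Given moves $S_0,S_1,\dots$, order the rounds by the transitive closure $\sqsubset$ of the relation "$\rho<\rho'$ and $S_\rho\cap S_{\rho'}\ne\emptyset$". Suppose that $j$ last occurred in the answer of round $\rho$. By induction, $U_j$ is the union of the $S_\kappa$ played so far with $\rho\sqsubseteq\kappa$. So $j$ may be used in the next round $\rho'$ iff $\rho\sqsubset\rho'$.

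For the upper bound, notice that an antichain of rounds gives pairwise disjoint winning coalitions. Thus the simulator wins by answering $\{j\}$ whenever Felsner's partitioner uses chain $j$.

For the lower bound, let $s<k(k+1)/2$. Consider the tree of legal sequences of assignments against the presenter's winning strategy. It is finite by König's lemma, and at every node one point is presented. Call two nodes *opposed* if one is a proper ancestor of the other and their points are incomparable in the presented order.

As team members we take all sets $\{x,y\}$ of nodes which are not opposed, allowing $x=y$. Let $S_x$ be the set of members containing $x$, and let $\mathcal S$ consist of all supersets of the $S_x$. Then $S_x\cap S_y=\emptyset$ iff $x$ and $y$ are opposed. Pairwise opposed nodes lie on one branch and give an antichain, so $\nu(\mathcal S)\le k$.

The adversary follows the tree. At node $x$ it plays $S_x$, and it treats an answer $T$ as an assignment to chain $\min T$. The order $\sqsubset$ is then exactly the presented order, and the rounds whose answers contain a fixed $j$ form a chain. So every legal answer gives a legal assignment. As the tree is finite, the adversary wins. Theorem 21 gives both bounds. □

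In particular, $[m,n]\mathrm{CI}\subseteq[1,k(k+1)/2]\mathrm{CI}$ for $k=\lfloor n/m\rfloor$, in line with the quadratic bound for Cats versus Ants discussed in [11]. We do not claim optimality for these special rules.

The gap between $k$ and $k(k+1)/2$ is due to computability. Let $\mathrm{CI}^Z$ refer to learners with oracle $Z$, whose hypotheses remain ordinary codes.

**Theorem 26.** *If $\emptyset''\le_TZ$, then $\mathcal S\mathrm{CI}^Z\subseteq\mathcal T\mathrm{CI}^Z$ iff $\nu(\mathcal S)\le\nu(\mathcal T)$.*

*Proof.*

$\Leftarrow$: Given the tuple $e$ of current hypotheses, the oracle decides which $W_{e_i}$ are equal. At most $\nu(\mathcal S)$ sets are described by a winning coalition. Assign these sets, by a fixed procedure, to disjoint coalitions of $\mathcal T$. As before, every new member stores $e$.

$\Rightarrow$: Apply Lemma 20. Choose $e$ such that $\nu(\mathcal S)$ disjoint winning coalitions describe distinct finite supersets of $\{0,\dots,b-1\}$. Then (3) yields as many disjoint elements of $\mathcal T$. □

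So, with such an oracle, the number of learners needed for one success is $\nu(\mathcal S)$ with confidence, while it remains $\tau(\mathcal S)$ without.

## 4 Partial Confidence and Unions

So far, we required either all members or none to be confident. In between, merging a team is possible exactly when the confident members can outvote the failures on their own.

**Theorem 27.** *Let $m<n$ and $0\le c\le n$. Consider the classes which are $[m,n]$-learnt by iterative learners, at least $c$ of which are confident. If $c>2(n-m)$, all these classes are in* CI. *Otherwise, some of them are not even in* IT.

*Proof.* In the first case, at least $c-(n-m)>c/2$ out of $c$ confident members succeed, so Corollary 22 applies. The second case is Example 8. □

Following [1], a criterion is *$k$-closed* if a union of $k$ classes is learnable whenever all unions of $k-1$ of them are. For each criterion studied there, such a $k$ exists. We will show that CI is $3$-closed, while no $k\geq 2$ works for IT.

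**Theorem 28.**

1. *Let $k\ge2$. If $\mathcal C_u\cup\mathcal C_v\in\mathrm{CI}$ for all $u,v\in[k]$, then $\mathcal C_1\cup\dots\cup\mathcal C_k\in\mathrm{CI}$.*
2. *Let $\Delta$ be any family of subsets of $[k]$ which contains all singletons and is closed under subsets. Then there are indexed classes $\mathcal C_1,\dots,\mathcal C_k$, with union in* CFD, *such that for all non-empty $G\subseteq[k]$*
$$\bigcup_{v\in G}\mathcal C_v\in\mathrm{IT}\iff G\in\Delta.$$

*Proof.* For the first claim, let $k\ge3$. By induction, the three unions omitting $\mathcal C_1$, $\mathcal C_2$ and $\mathcal C_3$, respectively, are in CI. Their learners form a $[2,3]$-team for the whole union, and Corollary 22 applies.

For the second claim, list $\Delta$ as $F_1,\dots,F_n$. Put $S_v=\{i:v\in F_i\}$ and $\mathcal C_v=\mathcal F_{S_v}$. By Lemma 11, the whole union is in CFD. By Lemma 11 and Lemma 13 with $s=1$, the union over $G$ is in IT iff $\bigcap_{v\in G}S_v\ne\emptyset$. This means that $G\subseteq F_i$ for some $i$, i.e. that $G\in\Delta$. □

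## Appendix

**Addition (for Corollary 15).** We have $\mathcal S\preceq[1,s]$ iff the range of some map $\pi:[s]\to[n]$ meets all winning coalitions. This gives the first claim.

For the second, we distribute $s$ clones over $n$ members and maximize the total $x$ received by the $m$ members with the fewest clones. The even distribution gives $x=am+\max(0,b-n+m)$. Conversely, if $x>am$, then one of these $m$ members has at least $a+1$ clones. So do the remaining $n-m$ members, whence
$$x\le s-(a+1)(n-m)=am+b-n+m.$$

For the third, notice that $\max(0,b-n+m)\le bm/n$, with strict inequality if $m<n$ and $b>0$. So an inclusion implies $r/s\le m/n$, and for $m<n$ equal ratios imply $n\mid s$. If both inclusions hold, then $n=s$ and $m=r$.

**Addition (for Example 23).** Cloning gives $[1,2]\mathrm{CI}\subseteq[2,4]\mathrm{CI}$. In $G([2,4],[1,2])$, the simulator maintains that either $U_1,U_2$ are complementary pairs, or one of them has at least three elements. In both cases, every move $S$ meets one of them.

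1. If $|S|\ge3$, any legal answer preserves the condition.
2. Let $|S|=2$ and, say, $|U_2|\ge3$. If $S$ meets $U_1$, answer $\{1\}$. Otherwise, $U_1$ is the complement of $S$, and the answer $\{2\}$ gives complementary pairs.
3. Let $|S|=2$ and let $U_1,U_2$ be complementary pairs. If $S=U_j$, answer $\{j\}$. Otherwise, answer $\{1\}$, after which $|U_2|=3$.

In $G([2,5],[1,2])$, the adversary plays $\{1,2\}$ and then $\{3,4\}$. If the simulator survives, these are the two sets of the position. Next, the adversary plays $\{2,3\}$. After any answer, one of $\{1,5\}$ and $\{4,5\}$ is disjoint from $U_1\cup U_2$, and playing it wins.
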